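# Anti-learning Begins Where VC Bounds End: A Zero–One Law for Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier anti-learns if it fits its training set and is systematically worse than chance on fresh data. This can happen only where VC-type bounds are vacuous. We prove a converse for every kernel in dimension $d\ge2$ whose Hilbert space is a Sobolev space of order $s>3/2$. For $d\ge3$ this covers all Matérn kernels, the Laplace kernel and ReLU neural tangent kernels. Let SVM, ridge regression or logistic regression be trained on $n$ examples with regularization constant $\lambda_n\to0$. If $\lambda_nn^{2s/d}$ stays away from zero, the test error tends to 0 on every noise-free distribution. Otherwise there is a fixed noise-free distribution on which it tends to 1 along a subsequence, and such distributions are generic.

The failure does not depend on the algorithm. On a generic distribution, *all* classifiers whose margin is within a constant factor of the maximum have error tending to 1 along a common subsequence. The threshold $3/2$ for this statement is sharp, because below it the nearest neighbour rule has nearly maximal margin.

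## 1 Introduction

Kowalczyk [1] reported data on which many standard algorithms separate the training set and then misclassify most unseen cases. His model, the WL-game, has many modes, and a kernel machine errs on every mode missing from its sample. The effect ends once the sample has covered the modes. He concluded that anti-learning is a small sample phenomenon, confined to the range where VC bounds give no information.

For a machine with a universal kernel, that range need not end. Its capacity grows with the sample, at a speed set by the regularization. It is natural to ask how much of the range is actually occupied by anti-learning, and whether a better algorithm could avoid it.

We answer both questions for kernels of Sobolev type in a fixed dimension. In Section 2 we build a finite configuration on which any function of moderate norm that fits the sample must misclassify almost everything else. This leads to an anti-learning theorem that makes no reference to an algorithm (Theorem 1), and to its consequence for all large margin classifiers (Corollary 1). In Section 3 we derive the zero–one law for regularized and early stopped machines (Theorem 2). We then show that the smoothness threshold in Corollary 1 cannot be lowered (Theorem 3).

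**Links to related research.** The examples of [1,2] need a dimension that grows with the sample size. Steinwart proved consistency of the maximal margin classifier for classes at a positive distance [3], and of regularized machines when the regularization decays slowly enough [4]. The positive half of our Theorem 2 is a covering argument of that familiar kind.

The closest negative results concern regression with noisy labels, where interpolation by Laplace or Sobolev kernels is inconsistent in fixed dimension [5,6]. Haas et al. [7] extend this to estimators whose norm is within a constant factor of the minimum, for $d/2<s<3d/4$, and we borrow this formulation. They also treat ridge parameters $O(n^{-2s/d})$ on the sphere. These lower bounds come from the noise and vanish with it. Even the worst regime in the taxonomy of [8] only brings a classifier down to chance level. Here there is no noise, and the accuracy goes to zero.

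The use of Baire category to exhibit inconsistency goes back to Freedman [9]. Theorem 3 is a Sobolev analogue of the description of the nearest neighbour rule as a large margin Lipschitz classifier in [10].

## 2 An Anti-learnable Signature in Fixed Dimension

Let $X=[0,1]^d$ and $s>d/2$, and put $\nu=s-d/2$ and $m=\lfloor s\rfloor$. We write $\|f\|$ for the norm of $H^s(\mathbb R^d)$. For a function on a cube or a ball it means the least norm of an extension. Bounded sets in this norm are uniformly bounded and equicontinuous. The letter $c$ denotes constants depending only on $s$ and $d$.

**Sobolev estimates.** We need some standard facts, see [11]. For $t\in\{1,\frac12,\frac14,\dots\}$ let $Z_t$ be any $t$-separated set, and let
$$\beta(z,t)=t^{-\nu}\min_{\deg p\le m}\ \sup_{B(z,t)}|f-p|.$$
Let the $\chi_{z,t}$ belong to a fixed finite family of smooth functions supported in the unit ball. Then
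$$\sum_t\sum_{z\in Z_t}\beta(z,t)^2\le c\|f\|^2,\tag{1}$$
$$\Big\|\sum_t\sum_{z\in Z_t}\gamma_{z,t}\,t^\nu\chi_{z,t}\Big(\frac{\cdot-z}{t}\Big)\Big\|^2\le c\sum_t\sum_{z\in Z_t}\gamma_{z,t}^2.\tag{2}$$

To check (1), take the Littlewood–Paley pieces $f_k$ of $f$ and put $\epsilon_k=2^{ks}\|f_k\|_{L^2}$. For $t=2^{-j}$, approximate $f_k$ by its Taylor polynomial at $z$ if $k\le j$, and by zero otherwise. The Bernstein and Plancherel–Pólya inequalities give
$$\Big(\sum_{z\in Z_t}\beta(z,t)^2\Big)^{1/2}\le c\sum_{k\le j}2^{-(j-k)(m+1-s)}\epsilon_k+c\sum_{k>j}2^{-(k-j)\nu}\epsilon_k,$$
and Young's inequality finishes the proof. In (2), let $\gamma_t$ be the $\ell^2$ norm of the coefficients at scale $t$. That part of the sum has $L^2$ norm at most $ct^s\gamma_t$ and $H^{m+1}$ norm at most $ct^{s-m-1}\gamma_t$, so Young's inequality applies again.

Next, let $[f]$ be the Sobolev–Slobodeckij seminorm of order $s$ on the unit ball. Let $r\le1$, let the balls $B(v_l,2r)$ be disjoint, and let the $g_l$ be supported in the unit ball. Then
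$$\sum_l[f(v_l+r\,\cdot)]^2\le cr^{2\nu}\|f\|^2,\qquad \Big\|\sum_lg_l\Big(\frac{\cdot-v_l}{r}\Big)\Big\|^2\le cr^{-2\nu}\sum_l\|g_l\|^2.\tag{3}$$
The first bound follows by scaling. The second is clear for integer orders, and follows in general by inserting a fixed cutoff and interpolating.

**Alternation.** Fix $\frac12<\tau_1<\dots<\tau_{m+2}<1$. If a polynomial $p$ of degree at most $m$ satisfies $(-1)^up(\tau_u)\ge-\varepsilon$ for all $u$, then its coefficients are at most $c\varepsilon$ in absolute value. Indeed, its divided difference of order $m+1$ vanishes, so a fixed positive combination of the numbers $(-1)^up(\tau_u)$ is zero. Each of them is therefore also at most $c\varepsilon$.

From now on, except in Section 3.2, we assume
$$d\ge2\quad\text{and}\quad s>3/2.$$
For $d\ge3$ the second condition is automatic.

### 2.1 The Cell

The idea is as follows. A few points, called anchors, force the classifier to cross zero along the plane $x_d=0$ with slope at least about 1. The other points, called modes as in [1], are positive but lie slightly below the plane. Their scales and depths are chosen so that each costs about the same to lift, and lifting one is of little use to the others.

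Fix an integer $L\ge1$ and a small dyadic number $\rho$. Put
$$\eta=\rho^{(d-1)/2},\qquad t_j=2^{-j}\rho,\qquad J=4^{L+1},\qquad h=\eta\,t_J^\nu.$$
For $i=1,\dots,L$ put $j_i=J-4^i$, $r_i=t_{j_i}$ and
$$\sigma_i=\begin{cases}r_i^\nu,&\text{if }\nu\text{ is not an integer},\\ 2^ir_i^\nu,&\text{if }\nu\text{ is an integer}.\end{cases}$$
Note that $h\le\eta\sigma_i$. Since $\eta\rho^{\nu-1}=\rho^{s-3/2}$, for fixed $L$ and $\rho\to0$ we have
$$\eta\sigma_i/r_i=O(\rho^{s-3/2}),\qquad h/t_J=O(\rho^{s-3/2}).\tag{4}$$
We always take $\rho\le\frac18$, and so small that these ratios are below $\frac18$.

Let $Z$ be the set of points of $4\rho\,\mathbb Z^{d-1}\times\{0\}$ of length at most $\frac14$. Its size $N$ is comparable to $\eta^{-2}$. Each $z\in Z$ carries a *ray*, which consists of these labelled points:

- $L$ *modes* $z+\frac34r_ie_1-\eta\sigma_ie_d$, all labelled $+1$;
- two *anchors* $z\pm he_d$, labelled $\pm1$;
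- $2m+4$ *anchors* $z+\tau_ut_0e_1$ and $z+\tau_ut_Je_1$, labelled $(-1)^u$.

We add a *frame* of $(m+2)^d$ further anchors. It is a fixed cubic grid in $\{\frac34<|x|<1\}$, labelled like a chessboard. The $N$ rays and the frame form the *cell*.

### 2.2 The Cost of Fitting the Cell

**Lemma 1.** *For every set $T$ of modes there is a smooth $g_T$, supported in the unit ball, such that $yg_T(x)=h$ at all anchors and all points of $T$, and*
$$\|g_T\|^2\le c\,(1+|T|/N).$$

*Proof.* Start from a fixed smooth function that equals $x_d$ on $B(0,\frac12)$ and is supported in $B(0,\frac34)$. It has the required values at $z\pm he_d$. Add $h$ times a fixed function supported in $\{\frac34<|x|<1\}$ to fit the frame.

For $z\in Z$ and $t\in\{t_0,t_J\}$, add $h\chi((x-z)/t)$, where $\chi$ is supported in $\{\frac12<|x|<1\}$ and $\chi(\tau_ue_1)=(-1)^u$. In the notation of (2), these $2N$ terms have coefficients $ht^{-\nu}\le\eta$. All anchors are now fitted, and the value at the $i$-th mode of each ray is $-\eta\sigma_i$.

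For each mode we construct a function $\psi_i$ that is at least $\sigma_i/c$ at that mode and vanishes at all other points of the cell. Use coordinates centred at $z$. If $\nu$ is not an integer, take $\psi_i(x)=r_i^\nu\tilde\chi(x/r_i)$, where $\tilde\chi$ is supported in $\{\frac12<|x|<1\}$ and equals 1 on $\{\frac34\le|x|\le\frac78\}$.

If $\nu$ is an integer, let $0\le\zeta\le1$ be smooth, equal to 1 on $B(0,\frac14)$ and supported in $B(0,\frac12)$. With $k=4^i/2$, take
$$\psi_i(x)=2^{-i}x_1^\nu\Big(\sum_{l=j_i-k}^{j_i-1}\zeta(x/t_l)-\sum_{l=j_i}^{j_i+k-1}\zeta(x/t_l)\Big).$$
The bracket vanishes unless $t_{j_i+k+1}<|x|<t_{j_i-k+1}$, and the only point of the cell in this shell is the $i$-th mode. There the bracket is at least $k-1\ge4^i/4$.

In both cases $\psi_i$ has the form (2), with coefficients of $\ell^2$ norm 1. Different modes of a ray use disjoint sets of scales, none of them $t_0$ or $t_J$. For each mode in $T$, add the multiple of $\psi_i$ that raises its value to $h$. The multiplier is at most $c(h+\eta\sigma_i)/\sigma_i\le c\eta$. By (2), the result has squared norm at most $c(1+N\eta^2+|T|\eta^2)$. □

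So a bounded norm pays for a bounded number of modes per ray, however large $L$ is. The next lemma shows that it cannot pay for more.

**Lemma 2.** *Given $\Lambda,\delta>0$, one can choose $L$ and $\rho$ so that the following holds. Let $f$ be an $H^s$ function on the unit ball with $[f]\le\Lambda$ and $yf(x)\ge0$ on the frame. Then all but $\delta N$ rays have this property: if $yf(x)\ge h$ at the anchors of the ray, then $f\le-h/4$ at all but $\delta L$ of its modes.*

*Proof.* **Step 1: typical rays.** By the Bramble–Hilbert lemma [12], there is a polynomial $p$ of degree at most $m$ with $\|f-p\|\le c\Lambda$ on the ball. Hence $yp\ge-c\Lambda$ on the frame. Alternation along the lines of the grid bounds $p$ on the grid, and thus bounds its coefficients. We may therefore extend $f$ to $\mathbb R^d$ with $\|f\|\le c\Lambda$.

For a given $z\in Z$ write $B_j=B(z,t_j)$ and $\beta_j=\beta(z,t_j)$, and let $p_j$ be a polynomial attaining $\beta_j$. Equivalence of norms on polynomials and the Poincaré inequality give
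$$\sup_{B_0}|\nabla p_0|^2\le c\rho^{-d}\int_{B_0}|\nabla f|^2+c\beta_0^2\rho^{2\nu-2}.$$
The balls $B_0$ of different rays are disjoint and lie in the slab $|x_d|\le\rho$. Since $s>3/2$, the trace theorem bounds the integral of $|\nabla f|^2$ over this slab by $c\rho\Lambda^2$. Together with (1), this shows that $\sup_{B_0}|\nabla p_0|^2$ and $\eta^{-2}\sum_j\beta_j^2$ both have average at most $c\Lambda^2$ over $Z$. With $Q=c\Lambda/\sqrt\delta$, all but $\delta N$ rays therefore satisfy
$$\sum_{j\ge0}\beta_j^2\le Q^2\eta^2,\qquad\sup_{B_0}|\nabla p_0|\le Q.\tag{5}$$

Fix such a ray, move $z$ to the origin, and assume that $yf\ge h$ at its anchors. We shall use repeatedly that
$$\sup_{B_j}|p_j-p_{j+1}|\le c\beta_jt_j^\nu.\tag{6}$$

**Step 2: the vertical slope.** In this step $o(1)$ refers to $\rho\to0$ with $L$ and $Q$ fixed. Choose $j_*$ with $h\le t_{j_*}<2h$. By (4), $j_*>J$, and both $\eta\rho^{\nu-1}$ and $\eta h^{\nu-1}=(h/t_J)^\nu$ decay as positive powers of $\rho$. Also $j_*=O(\log(1/\rho))$. So (5) and (6) give, for $j\le j_*$,
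$$\sup_{B_j}|\nabla p_j-\nabla p_0|\le cQ\eta\sum_{l<j}t_l^{\nu-1}=o(1).$$

The two vertical anchors give
$$p_{j_*}(he_d)-p_{j_*}(-he_d)\ge2h-cQ\eta h^\nu=2h(1-o(1)).$$
Thus $\partial_dp_{j_*}$, and hence $\partial_dp_0$, is at least $1-o(1)$ at some point of $B_{j_*}$. The second derivatives of $p_0$ are at most $cQ/\rho$ on $B_0$, so $\partial_dp_0$ varies by at most $cQ2^{-j}$ on $B_j$. All $j_i$ are at least $3\cdot4^L$. Taking $L$ large and then $\rho$ small, we obtain
$$\partial_dp_{j_i}\ge\tfrac12\ \text{ on }B_{j_i},\qquad i=1,\dots,L.\tag{7}$$

**Step 3: the horizontal values.** Write $p_j(\tau t_je_1)=t_j^\nu\sum_{u=0}^ma_{j,u}\tau^u$. Alternation at the two groups of horizontal anchors gives $|a_{0,u}|\le c\beta_0$ and $|a_{J,u}|\le c\beta_J$. By (6),
$$|a_{j,u}t_j^{\nu-u}-a_{j+1,u}t_{j+1}^{\nu-u}|\le c\beta_jt_j^{\nu-u}.$$
Telescope from the index $0$ if $u>\nu$, and from the index $J$ if $u\le\nu$. For $0\le j\le J$ and $u\ne\nu$ this gives
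$$|a_{j,u}|\le c\sum_l2^{-|u-\nu||j-l|}\beta_l,\qquad\text{so}\qquad\sum_{j\le J}a_{j,u}^2\le cQ^2\eta^2.$$

If $\nu$ is an integer, it also gives $|a_{j_i,\nu}|\le c\sum_{l=j_i}^J\beta_l$. Let $b_1$ be the $\ell^2$ norm of $(\beta_l)$ over $0\le J-l\le4$, and for $k\ge2$ let $b_k$ be its norm over $4^{k-1}<J-l\le4^k$. By Cauchy–Schwarz,
$$2^{-i}|a_{j_i,\nu}|\le c\sum_{k\le i}2^{k-i}b_k,\qquad\text{so}\qquad\sum_i4^{-i}a_{j_i,\nu}^2\le cQ^2\eta^2.$$

In either case, the numbers $E_i=|p_{j_i}(\frac34r_ie_1)|+\beta_{j_i}r_i^\nu$ satisfy $\sum_i(E_i/\sigma_i)^2\le cQ^2\eta^2$. Hence $E_i\le\eta\sigma_i/4$ for all but $cQ^2$ indices. For such an index, (7) shows that the value of $f$ at the $i$-th mode is at most
$$E_i-\eta\sigma_i/2\le-\eta\sigma_i/4\le-h/4.$$
Since $Q$ does not depend on $L$ or $\rho$, we may also require $L\ge cQ^2/\delta$. □

### 2.3 IID Anti-learning for All Algorithms at Once

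**Distributions.** We give the probability measures on $X\times\{\pm1\}$ the weak topology, which is compact and metrizable. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem such an intersection is dense.

A distribution is *noise-free* if $y$ is almost surely a function of $x$. This property is generic. Indeed, the Bayes error is the infimum of $E(1-yg(x))/2$ over continuous $g$ with $|g|\le1$, so it is upper semicontinuous. It vanishes on the dense set of finitely supported distributions whose atoms have distinct locations.

**Performance metrics.** We put $\mathrm{err}(f)=P[yf(x)<0]$. Generically both class priors $\pi_\pm$ are positive. The metrics AROC and ACC of [1] are then at most $(1-\mathrm{err}(f))/\min\pi_\pm$, so they tend to 0 whenever the error tends to 1. The training set consists of the first $n$ terms of an i.i.d. sequence $(x_i,y_i)$ with law $P$.

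**Theorem 1.** *Let $\mathcal U$ be a nonempty open set of distributions, and let $C\ge1$ and $\delta>0$. There are $\Gamma,\kappa>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $\varepsilon>0$ there is a nonempty open set $\mathcal V\subset\mathcal U$ such that, for each $P\in\mathcal V$, with probability at least $1-\delta$:*

*(i) some $f_*$ with $\|f_*\|\le\Gamma n^{s/d}$ satisfies $|f_*(x_i)-y_i|\le\varepsilon$ for all $i\le n$;*

*(ii) every $f$ with $\|f\|\le C\Gamma n^{s/d}$, and with $y_if(x_i)\ge\frac12$ for all but $\kappa n$ indices, has $\mathrm{err}(f)\ge1-\delta$.*

*Remark 1.* Statement (ii) binds even a learner that knows $P$. Being open, $\mathcal V$ contains distributions with smooth class densities and classes at a positive distance.

*Proof.* We prove the statement with $7\delta$ in place of $\delta$. We may decrease $\delta$ at the outset.

**Constants.** Pick a distribution in $\mathcal U$ with finitely many atoms, at distinct interior locations, and replace each atom by a fine grid in a small neighbourhood. If $\delta$ is small enough, this gives a constant $a>0$ with the following property. For every large integer $A$ there are $A$ disjoint balls $B(v_l,2r)\subset X$, with $r=aA^{-1/d}$, and labels $\omega_l$, such that $\mathcal U$ contains every distribution that gives each ball mass $1/A$, at most a fraction $\delta$ of it labelled $-\omega_l$.

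Let $q=(m+2)^d+2m+6$, and choose an integer $R\ge1$ with $q\,e^{-\delta R/(2q)}\le\delta^2$. Take the cell from Lemma 2 for
$$\Lambda=c_0C\sqrt{R/\delta},$$
where $c_0=c_0(s,d)$ is sufficiently large. This fixes $N$ and $h$. Put $\kappa=\delta/(2RN)$. For large $n$ let $A=\lfloor n/(RN)\rfloor$, so that $RNA\le n\le2RNA$.

**The distributions.** Place a copy of the cell in each ball by the map $x\mapsto v_l+rx$, and multiply its labels by $\omega_l$. Give each anchor the mass $\delta/(qNA)$. The anchors then have total mass at most $\delta$. Share the rest equally among the modes. The resulting distribution $P^*$ lies in $\mathcal U$.

Choose $0<\gamma\le\delta/n$ so small that the open $\gamma$-balls around the atoms are disjoint, and that every function of norm at most $C\Gamma n^{s/d}$ varies by less than $\min(\varepsilon,\frac1{16})$ on each of them. The constant $\Gamma$ is specified below and does not depend on $\gamma$. Let
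$$\mathcal V=\{P\in\mathcal U:\ P(B(x,\gamma)\times\{y\})>(1-\gamma)P^*(x,y)\text{ for each atom }(x,y)\}.\tag{8}$$
This set is open and contains $P^*$.

Fix $P\in\mathcal V$. With probability at least $1-\delta$, every training example lies in one of the sets $B(x,\gamma)\times\{y\}$. We call an atom *seen* if its set contains a training example. A ray is *complete* if its anchors and the frame of its cell are all seen. A given ray is incomplete with probability at most $q\,e^{-\delta R/(2q)}\le\delta^2$. By Markov's inequality, with probability at least $1-\delta$ at most a fraction $\delta$ of the rays are incomplete. We assume both events.

**Proof of (i).** Let $T_l$ be the set of seen modes in the $l$-th cell, and put
$$f_*(x)=h^{-1}\sum_l\omega_l\,g_{T_l}\big((x-v_l)/r\big).$$
This function equals the label at every seen atom. By (3) and Lemma 1, there is $c_1=c_1(s,d)$ with
$$\|f_*\|^2\le ch^{-2}r^{-2\nu}(A+n/N)\le c_1h^{-2}r^{-2\nu}RA=:W^2.$$
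Since $r^{-2\nu}A=a^{-2\nu}A^{2s/d}$, the constant $\Gamma=\sqrt{c_1R}\,h^{-1}a^{-\nu}(RN)^{-s/d}$ satisfies
$$W\le\Gamma n^{s/d}\le2^{s/d}W.$$
The choice of $\gamma$ now gives (i).

**Proof of (ii).** Given $f$, put $f_l=4h\,\omega_lf(v_l+r\,\cdot)$. By (3),
$$\sum_l[f_l]^2\le ch^2r^{2\nu}C^2W^2\le cC^2RA.$$
So $[f_l]\le\Lambda$ for all but $\delta A$ cells, and this determines $c_0$. At most $\kappa n\le\delta A$ cells contain a training example with $yf<\frac12$. In every other cell, $f_l$ has margin at least $h$ at all seen anchors.

Discard these two kinds of exceptional cells, and all incomplete rays. Lemma 2 applies to each cell that still has a ray. It removes at most a fraction $\delta$ of the rays, and a fraction $\delta$ of the modes on each remaining ray. So a fraction at least $1-5\delta$ of all modes have $f_l\le-h/4$, that is, $yf\le-\frac1{16}$. On their $\gamma$-balls $yf<0$. Therefore
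$$\mathrm{err}(f)\ge(1-\gamma)(1-\delta)(1-5\delta)\ge1-7\delta.\qquad\square$$

Define the *margin* of $f\ne0$ as $\min_{i\le n}y_if(x_i)/\|f\|$.

**Corollary 1.** *A generic distribution is noise-free and admits sample sizes $n_k\to\infty$ with the following property. Almost surely, for all large $k$, every $f$ whose margin on the first $n_k$ examples is at least $1/k$ times the maximal margin has $\mathrm{err}(f)\ge1-2^{-k}$.*

*Proof.* Apply Theorem 1 with $C=2k$, $\delta=2^{-k}$, $\varepsilon=\frac12$ and some $n\ge k$. As $\mathcal U$ varies, the sets $\mathcal V$ have a dense open union $\mathcal O_k$. By (i), the maximal margin is at least $1/(2\Gamma n^{s/d})$. So any $f$ as in the statement, rescaled to have $\min_iy_if(x_i)=1$, falls under (ii). For $P\in\bigcap_k\mathcal O_k$, the Borel–Cantelli lemma completes the proof. □

Passing to an equivalent norm changes margins by a bounded factor. Hence one distribution and one sequence $n_k$ defeat the hard margin SVMs of all kernels with Hilbert space $H^s(X)$.

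## 3 Anti-learning in Standard Kernel Machines

### 3.1 The Zero–One Law

Let $\ell(u)$ be the hinge loss $(1-u)_+$, its square, the least squares loss $(1-u)^2$, the logistic loss $\log(1+e^{-u})$ or the exponential loss $e^{-u}$. For positive $\lambda_n\to0$ put
$$\widehat L(f)=\frac1n\sum_{i\le n}\ell(y_if(x_i)),\qquad\mathcal R_n(f)=\lambda_n\|f\|^2+\widehat L(f).$$
By a *kernel machine* we mean any rule whose output satisfies $\mathcal R_n(f_n)\le D\min\mathcal R_n$ for some constant $D$. This includes SVM, ridge regression and logistic regression for every kernel with Hilbert space $H^s(X)$.

**Theorem 2.** *Every kernel machine obeys the following alternative.*

*(a) If $\liminf\lambda_nn^{2s/d}>0$, then for every noise-free distribution $P[yf_n(x)\le0]\to0$ almost surely.*

*(b) If $\liminf\lambda_nn^{2s/d}=0$, then a generic distribution is noise-free and satisfies, almost surely,*
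$$\limsup_n\mathrm{err}(f_n)=1,\qquad\liminf_n\mathrm{err}(f_n)=0.$$

*In both cases the training error tends to 0 almost surely.*

*Proof.* Let $P$ be noise-free and $0<\varepsilon<1$. Approximating a multiple of the label function, we find a smooth $g$ with $E\,\ell(yg(x))<\varepsilon$. Almost surely, for large $n$,
$$\mathcal R_n(f_n)\le D\,\mathcal R_n(g)\le2D\varepsilon.$$
So the fraction of training examples with $yf_n<\frac12$ is at most $2D\varepsilon/\ell(\frac12)$. This proves the last assertion.

**Part (a).** Here we also get $\|f_n\|^2\le c'\varepsilon n^{2s/d}$, where $c'$ denotes constants independent of $n$ and $\varepsilon$. By [13], the ball of radius $b\ge1$ in $H^s(X)$ has a uniform $\frac18$-net of size at most $\exp(cb^{d/s})$. In our case this size is $\exp(c'\varepsilon^{d/(2s)}n)$.

By Hoeffding's inequality and the Borel–Cantelli lemma, for large $n$ every $\varphi$ in the net has $P[y\varphi\le\frac14]$ within $c'\varepsilon^{d/(4s)}$ of its empirical value. Taking $\varphi$ nearest to $f_n$ gives
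$$P[yf_n\le0]\le2D\varepsilon/\ell(\tfrac12)+c'\varepsilon^{d/(4s)}.$$
Now let $\varepsilon\to0$.

**Part (b), upper limit.** Fix an integer $k\ge D$ and a nonempty open set $\mathcal U$. Take $\Gamma,\kappa,n_0$ from Theorem 1 with $C=2\sqrt{2k}$ and $\delta=2^{-k}$, and put $b=\Gamma n^{s/d}$. By assumption, we can choose $n\ge\max(n_0,k)$ with $\lambda_nb^2$ as small as we wish.

For the first three losses, choose $\varepsilon$ so that $\ell\le\lambda_nb^2$ on $[1-\varepsilon,1+\varepsilon]$. Comparison with $f_*$ gives $\mathcal R_n(f_n)\le2k\lambda_nb^2$. Hence $\|f_n\|\le\sqrt{2k}\,b$. The fraction of examples with $yf_n<\frac12$ is at most $2k\lambda_nb^2/\ell(\frac12)$, which we make smaller than $\kappa$. Statement (ii) then applies to $f_n$.

For the last two losses, take $\varepsilon=\frac12$ and let $M>0$ solve $\ell(M/2)=\lambda_nM^2b^2$. Then $M\to\infty$ as $\lambda_nb^2\to0$. Comparison with $Mf_*$ gives $\mathcal R_n(f_n)\le2k\ell(M/2)$. Hence $\|f_n\|\le\sqrt{2k}\,Mb$. The fraction of examples with $yf_n<M/4$ is at most $2k\ell(M/2)/\ell(M/4)$, which is below $\kappa$ for large $M$. Statement (ii) then applies to $2f_n/M$.

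Thus each $P$ in a dense open set has some $n\ge k$ at which $\mathrm{err}(f_n)\ge1-2^{-k}$ with probability at least $1-2^{-k}$. Intersect these sets over $k$ and apply the Borel–Cantelli lemma.

**Part (b), lower limit.** Take a finitely supported noise-free $P^*\in\mathcal U$, with least atom mass $p_*$. Choose $\varepsilon$ with $2k\varepsilon<p_*\ell(\frac12)/2$, and a smooth $g$ with $\ell(yg)<\varepsilon$ near the atoms. Take $n\ge k$ large, with $\lambda_n\|g\|^2<\varepsilon$, and define $\mathcal V$ by (8) with $\gamma$ small.

With probability at least $1-2^{-k}$, all examples fall near atoms and each atom receives at least $p_*n/2$ of them. Then $\mathcal R_n(f_n)\le2k\varepsilon$, so each atom has a nearby example with $yf_n\ge\frac12$. Also $\|f_n\|^2\le2k\varepsilon/\lambda_n$. For small $\gamma$, equicontinuity gives $\mathrm{err}(f_n)\le\gamma\le2^{-k}$. We conclude as before. □

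**Corollary 2.** *Let $f_t$ be the gradient flow of $\widehat L$, started at 0, for a kernel with Hilbert space $H^s(X)$. If it is stopped at times $T_n\to\infty$, then Theorem 2 holds with $\lambda_n=1/T_n$.*

*Proof.* Let $\|\cdot\|_K$ be the kernel norm. For any $g$, convexity gives $\frac{d}{dt}\frac12\|f_t-g\|_K^2\le\widehat L(g)-\widehat L(f_t)$. Since $\widehat L(f_t)$ decreases,
$$\frac{\|f_T-g\|_K^2}{2T}+\widehat L(f_T)\le\frac{\|g\|_K^2}{2T}+\widehat L(g).$$
So $\|f_T\|_K^2/T+\widehat L(f_T)\le4\big(\|g\|_K^2/T+\widehat L(g)\big)$, and the stopped flow is a kernel machine. □

### 3.2 The Smoothness Threshold

For $d\ge2$, orders $s<3/2$ occur only in the plane. There Corollary 1 fails for every distribution.

**Theorem 3.** *Let $d=2$ and $1<s<3/2$. For every finite training set without conflicting labels there is a function $g$ whose margin is at least $1/c$ times the maximal margin, and whose sign is the label of the nearest training point. At ties between the two labels $g$ vanishes.*

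The expected error of the nearest neighbour rule tends to 0 on every noise-free distribution [14, Ch. 5]. Hence so does $E\,\mathrm{err}(g)$.

*Proof.* Any $f$ with all $y_if(x_i)\ge1$ has $\|f\|\ge1/c$. So if only one label occurs, a constant $g$ will do. Otherwise let $u_\pm(x)$ be the distance from $x$ to the points labelled $\pm1$. The function $\Delta=u_++u_-$ is positive and 2-Lipschitz. Put
$$g=\theta\big((u_--u_+)/\Delta\big),\qquad I=\int_X\Delta^{-2s},$$
where $\theta$ is smooth, odd, positive on $(0,1]$ and equal to 1 on $[\frac12,1]$. Then $g$ has the required sign and $g(x_i)=y_i$. It suffices to prove $\|g\|^2\le cI$, and $I\le c\|f\|^2$ for every $f$ as above.

**Upper bound.** We have $|\nabla g|\le c/\Delta$, and $\Delta\le c$ on $X$. So the squared $H^1$ norm of $g$ is at most $cI$. It remains to bound
$$\iint_{X\times X}\frac{|\nabla g(x)-\nabla g(x')|^2}{|x-x'|^{2s}}\,dx\,dx'.$$
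Pairs with $|x-x'|\ge\Delta(x)/100$ also have $|x-x'|\ge\Delta(x')/102$. By the gradient bound they contribute at most $cI$.

For the other pairs, cover $X$ with bounded overlap by balls $B(z,\Delta(z)/100)$, $z\in X$. On $B(z,\Delta(z)/20)$, either $g$ is constant or both $u_\pm\ge\Delta(z)/8$. In the second case, rescale so that $\Delta(z)=1$. The distance functions $u_\pm$ are then Lipschitz and semiconcave with absolute constants. Hence $\nabla g$ is bounded and has bounded variation on $B(z,1/25)$. This gives
$$\int_{B(z,1/100)}|\nabla g(x+v)-\nabla g(x)|^2dx\le c|v|\qquad\text{for }|v|\le1/50.$$
The function $|v|^{1-2s}$ is locally integrable in the plane because $s<3/2$. After undoing the scaling, the ball contributes at most $c\Delta(z)^{2-2s}$. These terms sum to at most $cI$.

**Lower bound.** For $0<s<3/2$, taking absolute values increases the $H^s$ norm by at most a constant factor [15,16]. Extend $f$ to the plane, and let $0\le\zeta\le1$ be a fixed cutoff equal to 1 on $X$. The function $F=(|f+\zeta|-|f-\zeta|)/2$ satisfies
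$$|F|\le1,\qquad F(x_i)=y_i,\qquad\|F\|\le c\|f\|.$$

Let $z\in X$ and $t\ge2\Delta(z)$. The ball $B(z,t)$ contains two oppositely labelled points at distance at most $\Delta(z)$. An affine function within $\frac12$ of $F$ on this ball would have slope at least $1/\Delta(z)$, and so would vary by at least 4 on the ball. This contradicts $|F|\le1$. Since $m=1$, the function $F$ has $\beta(z,t)\ge t^{-\nu}/2$.

Apply (1) to $F$, with $Z_t$ a maximal $t$-separated subset of $\{z\in X:t/4<\Delta(z)\le t/2\}$. The area of that set is at most $ct^2|Z_t|$, and $2\nu=2s-2$. So the part of $I$ where $\Delta\le\frac12$ is at most $c\|F\|^2$. The rest of $I$ is bounded by a constant, hence by $c\|f\|^2$. □

## 4 Discussion

**Regularization.** On the WL-game no amount of regularization helps [1]. In fixed dimension and for large samples, regularization does cure anti-learning. Theorem 2 gives the exact amount needed: a positive multiple of $n^{-2s/d}$, with no logarithmic gap.

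**Kernels.** The Matérn kernel of smoothness $\nu$ has $s=\nu+d/2$ [17]. Our results cover every $\nu>0$ when $d\ge3$, and every $\nu>\frac12$ when $d=2$. The neural tangent kernel of a fully connected ReLU network with biases has Hilbert space $H^{(d+1)/2}$ on the sphere $S^d$ [18,19], see also [7]. It is therefore covered on a coordinate patch for $d\ge3$. By Corollary 2, the infinitely wide network is then consistent on all noise-free problems there exactly when its training time $T_n\to\infty$ is $O(n^{1+1/d})$. With any longer schedule, it is generically almost always wrong at infinitely many sample sizes.

**Anti-learning and overfitting.** Kowalczyk argued that the two are different, and Theorem 1 supports this. There is no noise to fit, and the classifier carries almost complete information about the labels, since $-f$ is nearly perfect. The harm is done by the preference for a small norm. Lemma 2 shows that any function that fits the anchors and also generalizes must be far larger than the sample requires.

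**The large sample limit and VC bounds.** Covering bounds are informative for norms $o(n^{s/d})$ and vacuous for large multiples of $n^{s/d}$. Theorem 1 places nearly perfect anti-learning at such a multiple. Under the hypothesis of Theorem 2(b), the generic learning curve passes between learning and anti-learning infinitely often, so no sample size marks the end of the phenomenon.

**Limitations.** The error tends to 1 along a subsequence only. Genericity is a topological notion, and we make no claim about how often natural data behave in this way. We do not treat the Gaussian kernel, the line, or the endpoint $d=2$, $s=3/2$.

## 5 Conclusions

For Sobolev kernels of order above $3/2$ in dimension at least two, the regularization schedules that the classical bounds certify are exactly those that are safe on all noise-free data. Every other vanishing schedule admits nearly perfect anti-learning at arbitrarily large sample sizes, on a single distribution. No choice among large margin classifiers avoids this, whereas below order $3/2$ the nearest neighbour rule does.
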